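# Hadamard Networks for Decentralized Saddle Point Learning with Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which networks the Arrow-Hurwicz iteration behind decentralized discriminative dictionary learning (D4L) can be trusted when the local losses are non-convex and only their sum is well behaved. We allow any symmetric choice of dual step-sizes on the links. The method can be made stable at every nondegenerate minimizer if and only if the weighted Laplacian has simple eigenvalues and its eigenvectors form a Hadamard matrix. On every other network, a one-atom dictionary problem has global minimizers that are unstable for all dual gains. The same networks are exactly those on which a strongly convex sum suffices for global linear convergence, where earlier guarantees assumed that every local loss is strongly convex. With diminishing step-sizes, one further arithmetic condition is necessary and sufficient, and it yields almost sure convergence with mean square error $O(1/t)$. If no Hadamard matrix of order $N$ exists, a single quadratic problem is unstable on all networks of $N$ agents. Admissible networks have degree at least $\log_2N$, and weighted hypercubes attain this bound.

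## I. Introduction

We determine which networks allow a team of agents to learn a common model when the only coupling between them is a Lagrange multiplier on each link. This is the coupling in the D4L algorithm of Koppel, Warnell, Stump, and Ribeiro [1], which trains a dictionary and a classifier by applying the Arrow-Hurwicz method [2] to a Lagrangian with no quadratic penalty. In the experiments of [1], cycles and grids outperform random graphs of smaller diameter, and oscillations increase when agents observe different classes. These observations suggest that connectivity is not the property of the network that matters. When agents hold different data, a minimizer of the total loss may be a point of negative curvature for some of them. We therefore ask: *on which networks is it enough that the sum of the losses has positive curvature?*

Methods that add a penalty or an averaging step tolerate non-convex local losses on any connected network; see, e.g., [3]. Guarantees for the plain Lagrangian instead place conditions on each agent. Matei and Baras [4] prove local convergence when every local Hessian is positive definite. Alghunaim and Sayed [5] prove global linear convergence when every local loss is strongly convex, and use a penalty when only the sum is. Towfic and Sayed [6] show by example that the plain method can fail when the sum alone is strongly convex. Holding and Lestas [7] describe the persistent oscillations of convex-concave saddle flows. These works do not identify the networks on which the conditions on individual agents can be dropped.

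Our analysis draws on two other areas. For weakly damped waves, it is known that damping of indefinite sign should be tested against each undamped mode [8], [9]. In graph theory, Laplacians diagonalized by Hadamard matrices are studied in [10], [11]. The closest structural result is due to Cameron et al. [12], who show that universal state transfer in a quantum walk forces simple eigenvalues and eigenvectors of constant modulus. They also build real examples from Hadamard matrices, an idea that we borrow.

Our main contribution is an exact answer to the question above in three regimes: local stability, global convergence with constant step-sizes, and global convergence with diminishing step-sizes. The negative results hold for every dual gain, including those outside the reach of weak damping arguments. Section II defines the problem and the relevant networks, and Section III rewrites the algorithm as a damped wave. Section IV proves the three characterizations. Section V derives their consequences for network size and topology, and Section VI concludes.

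## II. Decentralized Discriminative Learning

Each of $N\ge2$ agents holds a dictionary $D_i$ and a classifier $w_i$, which we stack into $z_i\in\mathbb R^p$. Agent $i$ encodes a signal $x$ as $\alpha^*(D_i;x)$ and predicts a label $y$ from this code. Let $f_i(z_i)$ be its expected loss. The agents seek a common minimizer of

$$\bar f(z)=\frac1N\sum_{i=1}^N f_i(z).\tag{1}$$

The following example shows that even the smallest such problem allows arbitrary local curvatures with a positive mean.

**Example 1 (One-atom regression).** Let $D$ and $w$ be scalars, let $x=\pm1$ with equal probability, and let agent $i$ observe $y=\beta_ix$, where the $\beta_i$ have mean $2$. Use the ridge code

$$\alpha^*=\arg\min_\alpha\ \tfrac12(x-D\alpha)^2+\tfrac18\alpha^2=\psi(D)x,\qquad \psi(D)=\frac{D}{D^2+1/4},$$

and the loss $\frac12(y-w\alpha^*)^2+\frac12w^2$. Then $f_i=\frac12(\beta_i-w\psi(D))^2+\frac12w^2$. Up to a constant, the minimum of $\bar f$ over $w$ is $2/(1+\psi^2)$. Since $|\psi|\le1$ with equality only at $D=\pm\frac12$, the global minimizers are $z^*=\pm(\frac12,1)$. From $\psi'(\frac12)=0$ and $\psi''(\frac12)=-4$ we obtain

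$$\nabla^2f_i(z^*)=\operatorname{diag}\big(4(\beta_i-1),\,2\big),\qquad \nabla^2\bar f(z^*)=\operatorname{diag}(4,2).\tag{2}$$

### A. Hadamard networks

A *network* is a connected undirected graph on the agents with weights $a_{ij}=a_{ji}>0$ on its edges. Write $n_i$ for the neighbors of $i$. The Laplacian is $(Lv)(i)=\sum_{j\in n_i}a_{ij}(v(i)-v(j))$. Let $v_0=\mathbf 1/\sqrt N,v_1,\dots,v_{N-1}$ be a real orthonormal eigenbasis, with $v_k(1)\ge0$ and

$$Lv_k=\omega_k^2v_k,\qquad 0=\omega_0<\omega_1\le\dots\le\omega_{N-1}.$$

We call the network **Hadamard** if the $\omega_k$ are distinct and $v_k(i)=\sigma_k(i)/\sqrt N$ with all $\sigma_k(i)\in\{\pm1\}$. The signs then form a Hadamard matrix, that is, a square $\pm1$ matrix with orthogonal columns. A Hadamard network is **compatible** if, for all integers $b_1,\dots,b_{N-1}$,

$$\sum_kb_k\omega_k=0\quad\Longrightarrow\quad\prod_k\sigma_k(i)^{b_k}=1\ \text{ for every } i.\tag{3}$$

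This holds, in particular, when $\omega_1,\dots,\omega_{N-1}$ are rationally independent.

**Example 2 (Four agents on a cycle).** Give the edges alternating weights $1$ and $a\ge1$. The nonzero frequencies are proportional to $(1,\sqrt a,\sqrt{1+a})$, and the sign vectors satisfy $\sigma_3=\sigma_1\sigma_2$. For $a=1$ the network is not Hadamard. For $a=3$ it is Hadamard but not compatible, because $2\omega_1=\omega_3$. For $a=2$ it is compatible.

## III. Block Saddle Point Method

Given step-sizes $\epsilon_t>0$ and a *dual gain* $\gamma>0$, the iteration is

$$\begin{aligned}
z_{i,t+1}&=z_{i,t}-\epsilon_t\Big(\nabla f_i(z_{i,t})+\delta_{i,t}+\sum_{j\in n_i}(\lambda_{ij,t}-\lambda_{ji,t})\Big),\\
\lambda_{ij,t+1}&=\lambda_{ij,t}+\tfrac12\epsilon_t\gamma^2a_{ij}\,(z_{i,t+1}-z_{j,t+1}),
\end{aligned}\tag{4}$$

where $\delta_{i,t}$ is the stochastic gradient error. D4L is the case $a_{ij}=1$, $\gamma^2=2$, followed by projections onto compact sets. We omit the projections, which are inactive near an interior primal-dual solution.

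Fix a stationary point $z^*$ of $\bar f$. Define $\Omega=L^{1/2}$, acting blockwise, and

$$u_i=z_i-z^*,\qquad g_i(u_i)=\nabla f_i(z^*+u_i)-\nabla f_i(z^*),\qquad g(u)=(g_i(u_i))_i.$$

Let $\mathcal X$ be the Euclidean space of pairs $\xi=(u,q)\in\mathbb R^{Np}\times\mathbb R^{Np}$ with $\sum_iq_i=0$.

**Proposition 1.** *The multipliers in (4) determine vectors $q_t$ such that $(u_t,q_t)\in\mathcal X$ and*

$$u_{t+1}=u_t-\epsilon_t\big(g(u_t)+\delta_t+\gamma\Omega q_t\big),\qquad q_{t+1}=q_t+\epsilon_t\gamma\Omega u_{t+1}.\tag{5}$$

*Every point of $\mathcal X$ is a possible initial state.*

*Proof:* See Appendix A. ∎

The mean flow of (5) is

$$\dot\xi=\gamma S\xi-G(\xi),\qquad S(u,q)=(-\Omega q,\Omega u),\qquad G(u,q)=(g(u),0).\tag{6}$$

The skew-symmetric operator $S$ generates an undamped wave on the network, so all damping must come from the losses. To describe the wave, write $\imath=\sqrt{-1}$, $\bar u=\frac1N\sum_iu_i$, and $c_k=\sum_iv_k(i)(u_i+\imath q_i)\in\mathbb C^p$ for $k\ge1$. Then

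$$u_i=\bar u+\sum_{k\ge1}v_k(i)\operatorname{Re}c_k,\qquad \|\xi\|^2=N\|\bar u\|^2+\sum_{k\ge1}\|c_k\|^2.\tag{7}$$

A point $\kappa$ of the torus $\mathbb T^{N-1}\subset\mathbb C^{N-1}$ acts isometrically on $\mathcal X$ by fixing $\bar u$ and sending $c_k$ to $\kappa_kc_k$. We denote this action by $\kappa\cdot\xi$. We have $e^{\tau S}\xi=\kappa(\tau)\cdot\xi$, where $\kappa(\tau)=(e^{\imath\omega_k\tau})_k$.

If the losses are $C^2$ with Hessians $H_i=\nabla^2f_i(z^*)$, the Jacobian of (6) at the origin is

$$A(\gamma,H)=\gamma S-B,\qquad B(u,q)=(Hu,0),\qquad H=\operatorname{diag}(H_1,\dots,H_N).$$

Let $\mathfrak s(A)$ be the largest real part of an eigenvalue of $A$. We call $z^*$ *stable* if $\mathfrak s(A)<0$ and *unstable* if $\mathfrak s(A)>0$. A noise-free step of (5) has Jacobian $I+\epsilon A+O(\epsilon^2)$, so these notions also govern the iteration with small constant steps. For $p=1$, an orthonormal eigenbasis of $S$ is

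$$\phi_0=(v_0,0),\qquad\phi_{\pm k}=(v_k,\mp\imath v_k)/\sqrt2,\tag{8}$$

with eigenvalues $0$ and $\pm\imath\omega_k$. For general $p$, each vector is tensored with $\mathbb C^p$.

## IV. Convergence Analysis

The global results use the following conditions.

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $\ell$-Lipschitz.

**Assumption 2** (Aggregate curvature). There are $z^*$ and $\mu>0$ such that $\langle\nabla\bar f(z),z-z^*\rangle\ge\mu\|z-z^*\|^2$ for all $z$.

**Assumption 3** (Diminishing step-sizes). The step-sizes are deterministic, with $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$.

**Assumption 4** (Gradient noise). Conditionally on the past, $\delta_t$ has mean zero and second moment bounded by a constant.

Assumption 2 holds when $\bar f$ is strongly convex, and it asks nothing of any single agent. Together with Assumption 1, it implies $\nabla\bar f(z^*)=0$ and $\mu\le\ell$.

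We need three lemmas. The first is a quantitative form of the mode-by-mode criterion of [8], [9] that also allows clusters of frequencies.

**Lemma 1.** *Let $T$ and $B$ be Hermitian $n\times n$ matrices with $\|B\|\le b$. Suppose $T$ has at most $\nu$ distinct eigenvalues, at mutual distance at least $\Delta\ge2\nu b$. Let $\bar B=\sum_PPBP$, the sum running over the eigenprojections of $T$. For any matrix $E$, put $\rho=4\nu b^2/\Delta+3\|E\|$. Then*

$$-\lambda_{\min}(\bar B)-2n\rho\ \le\ \mathfrak s(\imath T+E-B)\ \le\ -\lambda_{\min}(\bar B)+\rho.$$

*Proof:* See Appendix B. ∎

We will often use that $\lambda_{\min}(\bar B)\le\phi^*B\phi$ for every unit eigenvector $\phi$ of $T$.

Let $\mathbb K_0$ be the closure of $\{\kappa(\tau):\tau\in\mathbb R\}$. We use the classical Kronecker-Weyl theorem in the following form.

- The group $\mathbb K_0$ consists of those $\kappa$ for which $\prod_k\kappa_k^{b_k}=1$ whenever the integers $b_k$ satisfy $\sum_kb_k\omega_k=0$.
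- The curve $\kappa(\tau)$, $\tau\ge0$, is equidistributed for the Haar measure of $\mathbb K_0$.
- If $\theta_1,\dots,\theta_{N-1},\pi$ are rationally independent, the powers of $(e^{\imath\theta_k})_k$ are equidistributed in the whole torus.

Thus (3) says that $\sigma(i):=(\sigma_k(i))_{k\ge1}$ lies in $\mathbb K_0$ for every $i$.

The second lemma explains the role of Hadamard networks. Under a common wave, all agents sample the same distribution of models, so on average the wave is damped by $\bar f$ alone. Let $Q(\xi)=\langle\xi,G(\xi)\rangle$ be the rate of dissipation. By Assumption 1,

$$|Q(\xi)-Q(\xi')|\le\ell(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.\tag{9}$$

**Lemma 2.** *Consider a Hadamard network under Assumptions 1 and 2. Let $\mathbb K$ be a closed subgroup of the torus that contains $\mathbb K_0$ and every $\sigma(i)$. Let $\mathsf P_T$ be probability measures on $\mathbb K$ that converge weakly to its Haar measure as $T\to\infty$. Then there is a $T$, depending only on these measures and on $\ell/\mu$, such that*

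$$\int Q(\kappa\cdot\xi)\,d\mathsf P_T(\kappa)\ge\frac\mu4\|\xi\|^2\qquad\text{for all }\xi\in\mathcal X.\tag{10}$$

*Proof:* Put $U(\kappa)=\bar u+N^{-1/2}\sum_k\operatorname{Re}(\kappa_kc_k)$. By (7), the $i$th primal block of $\kappa\cdot\xi$ is $U(\sigma(i)\kappa)$. Haar measure is invariant under multiplication by $\sigma(i)$, so

$$\int_{\mathbb K}Q(\kappa\cdot\xi)\,d\kappa=\int_{\mathbb K}\Big\langle U,\sum_ig_i(U)\Big\rangle d\kappa\ \ge\ N\mu\int_{\mathbb K}\|U\|^2d\kappa .$$

The frequencies are positive and distinct. Hence the characters $\kappa_k$, $\kappa_k\kappa_l$, and, for $k\ne l$, $\kappa_k\bar\kappa_l$ are nontrivial on $\mathbb K$ and integrate to zero. The right side therefore equals $\mu\big(N\|\bar u\|^2+\frac12\sum_k\|c_k\|^2\big)$, which is at least $\frac\mu2\|\xi\|^2$.

By (9), the functions $\kappa\mapsto Q(\kappa\cdot\xi)/(\ell\|\xi\|^2)$ are bounded by $1$ and are $2$-Lipschitz for the maximum norm. Weak convergence is uniform over all such functions, by the Arzelà-Ascoli theorem. Choose $T$ so that the error is at most $\mu/(4\ell)$. ∎

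The third lemma exploits agents that sample different models.

**Lemma 3.** *Let $O_1,\dots,O_N\subset\mathbb R^p$ be compact sets with empty common intersection. There are smooth losses satisfying Assumption 1 such that $\bar f(z)=\frac12\|z\|^2$, each $f_i$ vanishes near $O_i$, $\nabla f_i(0)=0$, and $f_i=\bar f$ outside a compact set.*

*Proof:* Choose $r>0$ so that the $2r$-neighborhoods of the sets still have empty intersection. Let $\varphi_i:\mathbb R^p\to[0,1]$ be smooth, equal to $0$ within distance $r$ of $O_i$, and equal to $1$ beyond distance $2r$. Then $\sum_j\varphi_j\ge1$, and we take $f_i=\frac N2\|z\|^2\varphi_i/\sum_j\varphi_j$. ∎

### A. Local stability

**Theorem 1.**

*(i) Let the network be Hadamard, and put $\Delta_0=\min_k(\omega_k-\omega_{k-1})$. Let the losses be $C^2$, and let $z^*$ be a stationary point of $\bar f$ with $\nabla^2\bar f(z^*)\succeq\mu I$ and $\|H_i\|\le\ell$, where $\mu>0$. Then $\mathfrak s(A(\gamma,H))\le-\mu/4$ for all $\gamma\ge32N\ell^2/(\mu\Delta_0)$.*

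*(ii) On any other network, there is an instance of Example 1 whose two global minimizers are unstable for every $\gamma>0$. All agents but one have the same data distribution.*

*Proof:* Part (i) follows from Lemma 1. For part (ii) we give negative curvature to a suitably chosen agent, and treat large gains by Lemma 1 and the remaining gains by a trace identity.

For (i), take $T=-\imath\gamma S$ and $E=0$. By (8), the blocks of $\bar B$ are $\nabla^2\bar f(z^*)$ and

$$\tfrac12\sum_iv_k(i)^2H_i=\tfrac12\nabla^2\bar f(z^*).$$

Hence $\bar B\succeq\frac\mu2I$. With $b=\ell$, $\nu=2N$, and $\Delta=\gamma\Delta_0$, we have $\Delta\ge2\nu b$ and $\rho\le\mu/4$. This proves (i).

For (ii), note that $N\ge3$, since a single edge is Hadamard. Call node $j$ *exposed* if some real unit eigenvector $v$ of $L$ has $v(j)^2>1/N$. Every orthonormal eigenbasis satisfies $\sum_kv_k(j)^2=1$. So if $j$ is not exposed, then $v_k(j)^2=1/N$ for all $k$ in every such basis, and in particular $L_{jj}=\operatorname{tr}L/N$. A multiple eigenvalue has an eigenvector that vanishes at any prescribed node, so it makes every node exposed. It follows that a network that is not Hadamard has an exposed node.

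We can choose an exposed node $j$ with

$$NL_{jj}\le\operatorname{tr}L.\tag{11}$$

Indeed, if the diagonal of $L$ is constant, any exposed node will do. Otherwise a node minimizing $L_{jj}$ satisfies (11) strictly, and is therefore exposed. For $0\le\eta<1$, consider the scalar curvatures

$$H^{j,\eta}=I-(N-\eta)e_je_j^T,\qquad \operatorname{tr}H^{j,\eta}=\eta.\tag{12}$$

First consider large gains. Let $v$ be an eigenvector that exposes $j$, and choose $\eta_0\in(0,1)$ with $(N-\eta_0)v(j)^2>1$. Testing $\bar B$ on $(v,-\imath v)/\sqrt2$ gives

$$\lambda_{\min}(\bar B)\le\tfrac12\big(1-(N-\eta_0)v(j)^2\big)<0\qquad\text{for all }\eta\le\eta_0.$$

By Lemma 1, there is a $\gamma_1$ such that $\mathfrak s(A(\gamma,H^{j,\eta}))>0$ for all $\gamma\ge\gamma_1$ and $\eta\le\eta_0$.

Next let $\gamma\in[0,\gamma_1]$, $H=H^{j,0}$, and $A=A(\gamma,H)$. Then $\operatorname{tr}A=0$. Skew-symmetry gives $\operatorname{tr}S^3=\operatorname{tr}(SB^2)=0$, and $S^2(u,q)=-(Lu,Lq)$. Therefore

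$$\operatorname{tr}A^3=3\gamma^2\operatorname{tr}(LH)-\operatorname{tr}H^3=3\gamma^2(\operatorname{tr}L-NL_{jj})+N(N-1)(N-2)>0.$$

If $\mathfrak s(A)\le0$, the zero trace would force all eigenvalues onto the imaginary axis, and $\operatorname{tr}A^3$ would have zero real part. Hence $\mathfrak s(A)>0$ throughout $[0,\gamma_1]$. By continuity and compactness, this persists for some $\eta\in(0,\eta_0]$. For that $\eta$, the matrix $A(\gamma,H^{j,\eta})$ is unstable for every $\gamma$.

Finally, take $\beta_i=1+NH^{j,\eta}_{ii}/\eta$ in Example 1. These numbers have mean $2$. By (2), the Jacobian splits into a classifier block and the dictionary block $A(\gamma,sH^{j,\eta})=sA(\gamma/s,H^{j,\eta})$, where $s=4N/\eta$. The dictionary block is unstable for every $\gamma$. ∎

Theorem 1 makes no global assumption, so it applies to dictionary problems with many minimizers. Under Assumption 2, the same networks also give global convergence.

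### B. Constant step-sizes

**Theorem 2.** *Consider (4) with $\epsilon_t=\epsilon$ and $\delta_t=0$.*

*(i) On a Hadamard network, there are $\epsilon$ and $\gamma$, depending only on the network, $\ell$, and $\mu$, such that under Assumptions 1 and 2 every $z_{i,t}$ converges linearly to $z^*$ from every initial state.*

*(ii) On any other network, there are losses satisfying Assumption 1 with $\bar f=\frac12\|z\|^2$ such that, for every $\epsilon$ and $\gamma$, the iterates fail to converge to the minimizer from some initial state.*

*Proof:* For (i), we choose $\chi=\epsilon\gamma$ so that the undamped iteration is an equidistributed rotation, and then let $\epsilon$ be small. For $\chi\omega_{N-1}<2$, put

$$\Theta=2\arcsin(\chi\Omega/2),\qquad\theta_k=2\arcsin(\chi\omega_k/2).$$

For integers $b_k$ that are not all zero, the analytic function $\chi\mapsto\sum_kb_k\theta_k$ is not constant. Otherwise its Taylor coefficients would give $\sum_kb_k\omega_k^{2r+1}=0$ for all $r\ge0$, which is impossible for distinct positive $\omega_k$. So $\theta_1,\dots,\theta_{N-1},\pi$ are rationally independent for all but countably many $\chi$. Fix such a $\chi$, small enough that $\|\tan(\Theta/2)\|\le\mu/(8\ell)$.

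One step of (5) first replaces $u$ by $u-\epsilon g(u)$. It then applies the linear map $u^+=u-\chi\Omega q$, $q^+=q+\chi\Omega u^+$. Substitute $\tilde q=\cos(\Theta/2)^{-1}q-\tan(\Theta/2)u$. Since $\chi\Omega=2\sin(\Theta/2)$, the linear map becomes

$$u^+=\cos\Theta\,u-\sin\Theta\,\tilde q,\qquad \tilde q^+=\sin\Theta\,u+\cos\Theta\,\tilde q.$$

With $\tilde\xi=(u,\tilde q)\in\mathcal X$ and $\kappa=(e^{\imath\theta_k})_k$, the iteration is therefore

$$\tilde\xi_{t+1}=\kappa\cdot\Big(\tilde\xi_t-\epsilon\big(g(u_t),\,-\tan(\Theta/2)g(u_t)\big)\Big).$$

It follows that

$$\|\tilde\xi_{t+1}\|^2\le\|\tilde\xi_t\|^2-2\epsilon Q(\tilde\xi_t)+\big(\epsilon\mu/4+4\epsilon^2\ell^2\big)\|\tilde\xi_t\|^2.\tag{13}$$

Apply Lemma 2 with $\mathbb K=\mathbb T^{N-1}$ and $\mathsf P_T$ uniform on $\kappa^0,\dots,\kappa^{T-1}$, and fix the resulting $T$. For $t\le T$ we have $\tilde\xi_t=\kappa^t\cdot\tilde\xi_0+O(\epsilon\|\tilde\xi_0\|)$ as $\epsilon\to0$, with constants depending only on $T$ and $\ell$. Summing (13) and using (9) and (10) gives

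$$\|\tilde\xi_T\|^2\le\big(1-\epsilon T\mu/4+O(\epsilon^2)\big)\|\tilde\xi_0\|^2 .$$

For small $\epsilon$ and $\gamma=\chi/\epsilon$, every block of $T$ steps shrinks the norm by a fixed factor. This proves (i).

For (ii), an exposed node provides an eigenvector $v\perp\mathbf 1$, with eigenvalue $\omega^2$, whose entries do not all have the same modulus. Apply Lemma 3 in $\mathbb R^2=\mathbb C$ to the circles $O_i=\{|z|=|v(i)|\}$. Add a third coordinate $x$, on which every agent has loss $\frac12x^2$.

If $\chi\omega\le2$, choose $\theta$ with $2-2\cos\theta=\chi^2\omega^2$. The sequence $u_t=e^{\imath\theta t}v$ satisfies $g(u_t)=0$ and $u_{t+2}-2u_{t+1}+u_t=-\chi^2Lu_{t+1}$. It therefore solves (5) with $q_t=(u_t-u_{t+1})/(\chi\omega)$, and it does not tend to zero.

If $\chi\omega>2$, the component of the third coordinate along $v$ obeys a linear recursion with characteristic polynomial $\zeta^2+(\epsilon+\chi^2\omega^2-2)\zeta+1-\epsilon$. This is negative at $\zeta=-1$, so it has a root below $-1$, and some trajectory diverges. ∎

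### C. Diminishing step-sizes

In the online regime of [1], the step-sizes tend to zero and can no longer be used to detune the frequencies. Condition (3) then becomes necessary.

**Theorem 3.**

*(i) On a compatible Hadamard network, there is a $\gamma_0$, depending only on the network, $\ell$, and $\mu$, with the following property. Under Assumptions 1–4, for every $\gamma\ge\gamma_0$ and every initial state, $z_{i,t}\to z^*$ almost surely for all $i$. If $\epsilon_t=a/(t+1)$ with $a>5/\mu$, then $\mathbb E\|z_{i,t}-z^*\|^2=O(1/t)$.*

*(ii) On any other network, there are losses satisfying Assumption 1 with $\bar f=\frac12\|z\|^2$ and the following property. For every $\gamma$ and all step-sizes $\epsilon_t<1$ satisfying Assumption 3, the noise-free iteration has a bounded trajectory whose distance from consensus has a positive lower limit.*

*Proof:* For (i), we correct the energy by an averaging term, following the perturbed Lyapunov function method [13], and then absorb the noise into the state. Lemma 2 with $\mathbb K=\mathbb K_0$ gives a $T$ such that

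$$\bar Q(\xi):=\frac1T\int_0^TQ(e^{\tau S}\xi)\,d\tau\ge\frac\mu4\|\xi\|^2.$$

Let $\gamma\ge\gamma_0:=8\ell^2T/\mu$, and define

$$\Psi(\xi)=\int_0^T\Big(1-\frac\tau T\Big)Q(e^{\tau S}\xi)\,d\tau,\qquad V(\xi)=\frac12\|\xi\|^2-\frac1\gamma\Psi(\xi).$$

The function $\Psi$ vanishes at $0$ and satisfies (9) with $\ell T/2$ in place of $\ell$. Since $\ell T/(2\gamma)\le1/16$,

$$\tfrac7{16}\|\xi\|^2\le V(\xi)\le\tfrac9{16}\|\xi\|^2,\qquad|V(\xi)-V(\xi')|\le\tfrac9{16}(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.$$

Hence $W=\sqrt V$ is Lipschitz with constant $9/(4\sqrt7)<1$.

The derivative of $\Psi(e^{sS}\xi)$ at $s=0$ is $\bar Q(\xi)-Q(\xi)$. The flow $\Phi_s$ of (6) satisfies $\Phi_s\xi=e^{s\gamma S}\xi-sG(\xi)+o(s)$. So the upper right derivative of $V$ along the flow is at most

$$-Q-(\bar Q-Q)+\frac{\ell^2T}\gamma\|\xi\|^2\le-\frac\mu8\|\xi\|^2\le-\frac{2\mu}9V.$$

This gives $W(\Phi_s\xi)\le e^{-\mu s/9}W(\xi)$.

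Now write $F=\gamma S-G$, which is globally Lipschitz. The iteration (5) reads

$$\xi_{t+1}=\xi_t+\epsilon_tF(\xi_t)+O(\epsilon_t^2\|\xi_t\|)+\epsilon_tM_t,\qquad M_t=-(\delta_t,\ \epsilon_t\gamma\Omega\delta_t).$$

By Assumptions 3 and 4, the martingale $\sum_t\epsilon_tM_t$ converges almost surely and in $L^2$. Its tails $R_t=\sum_{s\ge t}\epsilon_sM_s$ tend to zero almost surely and satisfy $\mathbb E\|R_t\|^2=O(\sum_{s\ge t}\epsilon_s^2)$. For $\hat\xi_t=\xi_t+R_t$ the noise increment cancels, leaving

$$\hat\xi_{t+1}=\Phi_{\epsilon_t}\hat\xi_t+O\big(\epsilon_t^2\|\hat\xi_t\|+\epsilon_t\|R_t\|\big)$$

with deterministic constants. So on every sample path, for all $t$ beyond a deterministic index,

$$W(\hat\xi_{t+1})\le(1-\mu\epsilon_t/10)\,W(\hat\xi_t)+C\epsilon_t\|R_t\|.\tag{14}$$

Since $R_t\to0$ and $\sum_t\epsilon_t=\infty$, it follows that $\xi_t\to0$ almost surely.

For $\epsilon_t=a/(t+1)$, let $d_t$ be the $L^2$ norm of $W(\hat\xi_t)$, which is finite by Assumptions 1 and 4. Minkowski's inequality in (14) gives

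$$d_{t+1}\le\Big(1-\frac{\mu a}{10(t+1)}\Big)d_t+O(t^{-3/2}).$$

Since $\mu a/10>1/2$, induction gives $d_t=O(t^{-1/2})$. This proves (i).

For (ii), let $r_i=(v_k(i))_{k\ge1}$. Consider the orbits $O_i=\mathbb K_0r_i$ under entrywise multiplication in $\mathbb C^{N-1}=\mathbb R^{2N-2}$. Suppose they have a common point. Then they coincide, so $|v_k(i)|=N^{-1/2}$ for all $k$ and $i$, and every $\sigma(i)$ lies in $\mathbb K_0$. If $\omega_k=\omega_l$ for some $k\neq l$, then $\kappa_k=\kappa_l$ on $\mathbb K_0$, so $\sigma_k=\sigma_l$, contradicting orthogonality. The network would thus be Hadamard and compatible.

The orbits therefore have no common point, and we take the losses of Lemma 3. The wave $u_i(\tau)=\kappa(\tau)r_i$ satisfies $u''=-Lu$ and $\sum_iu_i=0$. It is the primal part of $e^{\tau S}\xi^\circ$ for some $\xi^\circ\in\mathcal X$. It stays at a constant positive distance from consensus, and $G$ vanishes on a uniform neighborhood of it.

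In that neighborhood, a step of (5) is a linear map $e^{\epsilon_t\gamma S}+O(\epsilon_t^2)$. Any product of consecutive such maps from time $t_0$ on differs from the corresponding product of rotations by at most $\exp(C\sum_{t\ge t_0}\epsilon_t^2)-1$. For large $t_0$, the trajectory with $\xi_{t_0}=\xi^\circ$ therefore stays in the neighborhood and away from consensus.

It remains to reach $\xi^\circ$ from time $0$. The map $u\mapsto u-\epsilon_tg(u)$ is $(1-\epsilon_t)u$ plus a bounded continuous term, so it is onto by Brouwer's theorem. The linear part of a step is invertible. Hence every step is onto, and a suitable initial state exists. ∎

**Remark 1.** Theorem 1 of [1] asserts asymptotic agreement on every connected network. The trajectories in Theorem 3(ii) have bounded multipliers (Appendix A), so projections onto sufficiently large sets leave them unchanged. That assertion therefore needs additional hypotheses. Its proof bounds the dual increment of the Lagrangian from below, whereas the telescoping argument requires an upper bound.

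## V. Network Size and Topology

*(i) Network Size.* So far the network was fixed before the problem. One might hope to avoid the obstruction by fitting the links and weights to the problem. This succeeds for all problems only when a Hadamard matrix exists.

**Theorem 4.** *If a Hadamard matrix of order $N$ exists, there is a compatible Hadamard network on $N$ agents. If none exists, the following hold.*

*(a) There is a single quadratic problem in dimension $N^2$, with $\bar f$ strongly convex, whose minimizer is unstable for every network on $N$ agents and every $\gamma$.*

*(b) There is a single problem for which the conclusion of Theorem 2(ii) holds on every network on $N$ agents.*

*Proof:* The construction adapts that of [12] to Laplacians. Change the signs of the rows of a Hadamard matrix so that its first column is $\mathbf 1$, and let $v_k$ be its normalized columns. Put $L=\sum_{k\ge1}\omega_k^2v_kv_k^T$, with rationally independent $\omega_k$ close to $1$. Then $L\mathbf 1=0$, and $L$ is close to $I-\mathbf 1\mathbf 1^T/N$. Its off-diagonal entries are negative, so it is the Laplacian of a compatible Hadamard network.

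Suppose now that no Hadamard matrix of order $N$ exists. By compactness of the orthogonal group, there is an $\eta\in(0,1)$ such that every orthonormal basis of $\mathbb R^N$ has an entry with

$$(N-\eta)v_k(j)^2\ge1+\eta.\tag{15}$$

For (a), we place the curvatures (12) at every node and at $N$ widely separated scales. Let $\vartheta=\eta/(100N^4)$ and $s_r=\vartheta^{-2r}$, and define

$$f_i(z)=\frac12\sum_{j,r=1}^Ns_r\,H^{j,\eta}_{ii}\,z_{jr}^2 .$$

The average curvature in coordinate $(j,r)$ is $s_r\eta/N>0$.

Fix a network and a gain, and choose $j$ and $k$ satisfying (15). Necessarily $k\ge1$. The $N$ intervals $(\vartheta s_r,s_r/\vartheta]$ are disjoint, so one of them contains none of the $N-1$ gaps $\gamma(\omega_l-\omega_{l-1})$. For this $r$, put $\gamma'=\gamma/s_r$. Every gap between consecutive numbers $\gamma'\omega_l$ is then either at most $\vartheta$ or greater than $1/\vartheta$.

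Split these numbers into groups at the large gaps, and let $\tau_l$ be the least number in the group of $\gamma'\omega_l$. In the basis (8), define $T\phi_0=0$ and $T\phi_{\pm l}=\pm\tau_l\phi_{\pm l}$. Distinct eigenvalues of $T$ are at least $1/\vartheta$ apart, and $E=\gamma'S-\imath T$ has norm at most $N\vartheta$. For $H=H^{j,\eta}$, inequality (15) gives $\phi_k^*B\phi_k\le-\eta/2$. Lemma 1, with $b=N$, $\nu=2N$, and $\Delta=1/\vartheta$, yields

$$\mathfrak s\big(A(\gamma',H^{j,\eta})\big)\ge\frac\eta2-4N(8N^3+3N)\vartheta>0.$$

The Jacobian block of coordinate $(j,r)$ is $s_r$ times this matrix, which proves (a).

For (b), compactness gives an $\eta'\in(0,1)$ such that every orthonormal basis contains a vector with $\min_i|v(i)|\le(1-\eta')\max_i|v(i)|$. For each ordered pair $j\ne l$, apply Lemma 3 in the plane. Take $O_j$ to be the unit circle, $O_l$ the closed disc of radius $1-\eta'$, and the other sets the closed unit disc. Place these problems on separate coordinates, and add one coordinate with loss $\frac12x^2$ for all agents.

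Given a network, take such an eigenvector and scale it to have largest modulus $1$. Choose $j$ and $l$ where its modulus is largest and smallest. The two cases in the proof of Theorem 2(ii) then apply unchanged. ∎

The order of a Hadamard matrix is $1$, $2$, or a multiple of $4$. Thus (a) and (b) apply to the sizes $N=3$ and $N=10$ used in [1], whereas admissible networks exist for its sizes $N=20$ and $N=100$. Theorem 4 also shows that the Hadamard conjecture is equivalent to the following statement: whenever $4$ divides $N$, every quadratic problem with strongly convex $\bar f$ is stable on some network of $N$ agents.

*(ii) Network Topology.* The construction in Theorem 4 uses a complete graph. We now determine how sparse a Hadamard network can be.

**Proposition 2.**

*(a) In a Hadamard network, every node has at least $\log_2N$ neighbors. If equality holds at all nodes, the network is a hypercube in which parallel edges have equal weights.*

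*(b) For almost every choice of such weights, the hypercube is a compatible Hadamard network.*

*(c) The only Hadamard network with all weights equal is a single edge.*

*Proof:* As in [10], [11], the eigenvalue equation at node $i$ reads

$$\omega_k^2/2=\sum_{j\in n_i:\ \sigma_k(j)\ne\sigma_k(i)}a_{ij}.\tag{16}$$

The weights at $i$ thus have at least $N$ distinct subset sums, so $|n_i|\ge\log_2N$. If all weights are equal, there are only $|n_i|+1$ such sums, so the graph is complete. Its spectrum is then simple only for $N=2$, which proves (c).

Suppose all degrees equal $n=\log_2N$. At each node, the subset sums are distinct and form the set $\{\omega_k^2/2\}$. This set determines the weights $a_1<\dots<a_n$, because each is the least element that is not a subset sum of the preceding ones. So every node has one edge of each weight. By (16), the eigenvector with eigenvalue $2a_r$ changes sign exactly across the edges of weight $a_r$. The signs of these $n$ eigenvectors therefore map the nodes onto $\{\pm1\}^n$. The map is a bijection and a graph isomorphism, which proves (a).

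For (b), the eigenvectors are the characters of $\{\pm1\}^n$. The eigenvalues are $2a(J)$, where $a(J)=\sum_{r\in J}a_r$ and $J\subseteq\{1,\dots,n\}$. Consider a nontrivial integer combination $\sum_{J\ne\emptyset}b_J\sqrt{a(J)}$, which is analytic in the positive weights. Restrict it to a line $a_r=a_r^0+t$, chosen so that the means $\bar a_J=a^0(J)/|J|$ are distinct. It becomes $\sum_Jb_J\sqrt{|J|}\sqrt{t+\bar a_J}$, whose continuation in $t$ has unbounded derivative at its rightmost branch point. So the combination is not identically zero, and its zero set has measure zero. A countable union shows that the nonzero frequencies are rationally independent for almost all weights. ∎

*(iii) A Single Outlier.* Networks that are not Hadamard still tolerate a limited amount of non-convexity. Let $p=1$, give agent $j$ curvature $-\beta<0$, and give all others curvature $1$. Let $\Lambda_j$ be the largest value of $v(j)^2$ over real unit eigenvectors of $L$. By Lemma 1, the stationary point is stable for all large gains if $(1+\beta)\Lambda_j<1$, and unstable for all large gains if $(1+\beta)\Lambda_j>1$.

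On the unweighted cycle, $\Lambda_j=2/N$ and the threshold is $\beta=N/2-1$. On the complete graph, $\Lambda_j=1-1/N$ and the threshold is $\beta=1/(N-1)$. The better connected network is far less tolerant. This agrees qualitatively with the experiments in [1], although those use a fixed gain and are not covered by this calculation.

## VI. Conclusion

We characterized the networks on which the plain Arrow-Hurwicz method needs positive curvature only from the aggregate loss. They are the networks whose Laplacian has simple spectrum and a Hadamard eigenbasis, with the additional condition (3) for global convergence under diminishing step-sizes. They exist exactly in the orders of Hadamard matrices, and weighted hypercubes attain their minimum possible degree.

Our global results concern the unprojected iteration. The gains they require come from equidistribution on a torus and may be very large. Finding the least gain, and the largest ratio $\ell/\mu$ that can be tolerated when $N$ is not a Hadamard order, remain open.

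## Appendix A: Proof of Proposition 1

Let $m_{i,t}=\sum_{j\in n_i}(\lambda_{ij,t}-\lambda_{ji,t})$. Then $\sum_im_{i,t}=0$, and (4) gives

$$m_{t+1}=m_t+\epsilon_t\gamma^2Lz_{t+1}=m_t+\epsilon_t\gamma^2Lu_{t+1}.$$

The vectors $\nabla f_i(z^*)$ also sum to zero, and $\Omega$ is invertible on vectors with zero sum. So there is a unique $q_t$ with zero sum such that $\gamma(\Omega q_t)_i=m_{i,t}+\nabla f_i(z^*)$. Substitution gives (5).

Any $m$ with zero sum equals $L\varphi$ for some $\varphi$, and is produced by the multipliers $\lambda_{ij}=\frac12a_{ij}(\varphi_i-\varphi_j)$. Hence every initial state occurs. By (4), the difference $\lambda_t-\lambda_0$ has this same form with $L\varphi=m_t-m_0$. The multipliers are therefore bounded whenever $q_t$ is bounded. ∎

## Appendix B: Proof of Lemma 1

Write $T=\sum_k\tau_kP_k$ with distinct $\tau_k$, and set

$$K=\sum_{k\ne l}\frac{P_kBP_l}{\imath(\tau_k-\tau_l)}.$$

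Each block of $K$ has norm at most $b/\Delta$, so $\|K\|\le\nu b/\Delta\le\frac12$. Since $\imath(TK-KT)=B-\bar B$,

$$(\imath T-B)(I+K)=(I+K)(\imath T-\bar B)+K\bar B-BK.$$

Conjugation by $I+K$ therefore turns $\imath T+E-B$ into $\imath T-\bar B+R$, where $\|R\|\le4b\|K\|+3\|E\|\le\rho$.

The matrices $T$ and $\bar B$ commute. So $\imath T-\bar B$ is normal, and the real parts of its eigenvalues are the eigenvalues of $-\bar B$. By the resolvent bound for normal matrices, the spectrum of $\imath T-\bar B+sR$, for $0\le s\le1$, lies in the union of the closed discs of radius $\rho$ around the eigenvalues of $\imath T-\bar B$. This gives the upper bound.

By continuity in $s$, each connected component of that union still contains an eigenvalue at $s=1$. Each component has diameter at most $2n\rho$, which gives the lower bound. ∎

## References

[1] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "D4L: Decentralized dynamic discriminative dictionary learning," arXiv:1605.01107, 2016.

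[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] M. Hong, J. D. Lee, and M. Razaviyayn, "Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization," arXiv:1802.08941, 2018.

[4] I. Matei and J. S. Baras, "Nonlinear programming methods for distributed optimization," arXiv:1707.04598, 2017.

[5] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," *Automatica*, vol. 117, 2020.

[6] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[7] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, arXiv:1707.07349 and arXiv:1707.07351, 2017.

[8] P. Freitas and E. Zuazua, "Stability results for the wave equation with indefinite damping," *J. Differential Equations*, vol. 132, 1996.

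[9] K. Liu, Z. Liu, and B. Rao, "On an abstract linear elastic system with indefinite damping," *ESAIM: Proc.*, vol. 8, pp. 107–117, 2000.

[10] S. Barik, S. Fallat, and S. Kirkland, "On Hadamard diagonalizable graphs," *Linear Algebra Appl.*, vol. 435, 2011.

[11] N. Johnston, S. Kirkland, S. Plosker, R. Storey, and X. Zhang, "Perfect quantum state transfer using Hadamard diagonalizable graphs," *Linear Algebra Appl.*, vol. 531, 2017.

[12] S. Cameron, S. Fehrenbach, L. Granger, O. Hennigh, S. Shrestha, and C. Tamon, "Universal state transfer on graphs," *Linear Algebra Appl.*, vol. 455, 2014.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.
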